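\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools,enumerate}

\newcommand{\re}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vareps}{\varepsilon}
\newcommand{\tA}{\widetilde{\mc{A}}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hw}{\hat{w}}
\newcommand{\ddd}{,\ldots,}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[From rank one to any fixed rank]{From Rank One to Any Fixed Rank: Efficient Completion of Random Tensors on Resilient Patterns}
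\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the completion of real tensors of fixed order $m\ge 3$ and fixed rank $r$,
with independent Gaussian factors, from a deterministic pattern of entries.
The notion of rank one resilient patterns is introduced.
After a small random fraction of the slices is deleted, such a pattern is likely to determine rank one tensors,
and to do so in many ways that put little load on any pair of indices.
When this load is inverse polylogarithmic, we give a polynomial time algorithm
that completes the rank $r$ tensor to any accuracy.
It fails with essentially the probability that the deletion destroys this property.
The pattern need not be random, expanding, or designed.
In particular, the algorithm applies to every pattern of bounded codegree
that is likely to remain identifiable in a polylogarithmic rank after the deletion.
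It also applies to every pattern of bounded codegree
that remains rank one determinable after the loss of any polylogarithmically many slices.
For sufficiently small noise, the completion error is proportional to the noise.
\end{abstract}

\keywords{tensor, completion, CP rank, deterministic sampling, determinability, leverage score}

\subjclass[2020]{15A69, 15A83, 65F99, 68Q25}

\maketitle

\section{Introduction}

A real tensor $\mc{A}$ of order $m$ and dimension $(n_1\ddd n_m)$ has CP {\it rank} at most $r$ if
\be\label{cp}
\mc{A} \,=\, \sum_{s=1}^r u_{1,s}\otimes\cdots\otimes u_{m,s}, \qquad u_{k,s}\in\re^{n_k}.
\ee
In tensor completion we see only the entries whose labels lie in a {\it pattern}
$\Omega\subseteq[n_1]\times\cdots\times[n_m]$.
There are two basic questions about a pattern.
Does it determine $\mc{A}$? If so, can $\mc{A}$ be computed in polynomial time?

For $r=1$ and nonzero entries, linear algebra answers both questions on every pattern.
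The logarithms of the magnitudes of the factors satisfy a linear system over $\re$,
and their signs satisfy one over $\F_2$ \cite{GL,KKKR,SSZ,SZ}.
Stable methods are known under combinatorial conditions on $\Omega$.
Cifuentes and Li \cite{CL} use semidefinite relaxations.
Zhang, Dumitriu and Nie \cite{ZDN} introduce {\it rank one determinable} tensors
and complete them by a recursion on flattenings.
One motivation given in \cite{ZDN} is that the rank one case should help us understand higher ranks.

For $r\ge2$ and $m\ge3$, the two questions have been treated separately.
Conditions for a given pattern to determine generic tensors are in \cite{AW,CMNT,HT},
but they do not give efficient algorithms.
When $n_1=\cdots=n_m=n$, about $n\log n$ uniformly random entries determine a generic tensor \cite{HT},
while the efficient methods of \cite{BM,LM,PS,SZ} use $n^{m/2}$ or more.
Nearly linearly many entries suffice when the pattern can be designed,
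for instance from crosses \cite{Cross}, densely sampled slices \cite{HIKW}, or wedges \cite{LMSZ}.
On hypergraph expanders, approximate recovery is guaranteed
by an optimization problem with no known efficient solver \cite{HZ}.
As noted in \cite{LMSZ}, the linear systems of the rank one case do not carry over to higher ranks.

This paper shows that, for random factors,
a redundant form of rank one completability of the pattern is enough for efficient completion in every fixed rank.

\subsection*{Contributions}
Fix $m\ge3$, $r\ge1$ and an arbitrarily small $\gamma\in(0,1/2)$.
Let $N=n_1+\cdots+n_m$ be large,
and let the vectors in \eqref{cp} have independent standard normal entries.
The {\it codegree} of $\Omega$ is the largest number of its labels that agree in two given indices.

Our method splits the observed entries into their $r$ rank one summands.
Moments of each slice give the magnitudes of the factors to low accuracy.
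These estimates tell us, for most observed entries, the signs of the summands and how the factors are matched.
What remains is a nonlinear system that is close to a linear one.
The main difficulty is to solve it on a pattern with no spectral gap,
where errors can be strongly amplified.
We prove that the equations can be reweighted so that the $r$ summands become nearly orthogonal,
however poorly conditioned the pattern is.
A least squares iteration then converges geometrically.
The results are as follows.

\begin{itemize}
\item We define {\it rank one resilient} patterns (Definition~\ref{def:res}).
The condition involves only the two linear systems of rank one completion.
It is preserved when labels are added.

\item We give a deterministic polynomial time algorithm that completes $\mc{A}$
on every resilient pattern with load at most $1/(2\log^{m+1}N)$ (Theorem~\ref{thm:main}).
Its failure probability exceeds the one in the definition of resilience by at most $N^{-10}$.
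For sufficiently small noise, its error is linear in the noise,
with a factor that is quasi-polynomial in $N$ and in a rank one condition number.

\item Let $\Omega$ have codegree at most $\Delta$, and delete each slice with probability $\gamma$.
If what remains is, with high probability, identifiable in some rank $K\ge2\Delta\log^{m+1}N$,
then the algorithm succeeds with high probability.
So, for bounded codegree, this robust form of identifiability implies efficient completion,
at the cost of a polylogarithmic factor in the rank.

\item If $\Omega$ has codegree at most $\Delta$ and stays rank one determinable, in a fixed order of the modes,
after any $\Delta^4\log^{8m+10}N$ slices are deleted, then the algorithm succeeds with high probability.
An explicit example has $n\cdot\mathrm{polylog}(n)$ labels, all in a narrow band around the diagonal.
\end{itemize}

The noise that we allow is at most inverse polynomial in $N$.
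Our results therefore do not conflict with the barrier conjectured in \cite{BM} for noisy completion.

Section~\ref{sc:res} introduces resilient patterns.
Section~\ref{sc:det} relates them to determinable patterns.
The algorithm and the main theorem are stated in Section~\ref{sc:alg},
and the theorem is proved in Section~\ref{sc:pert}.
Two bounds for random matrices are proved in Appendix~\ref{sc:app}.

\subsection*{Notation}
Let $V=V_1\sqcup\cdots\sqcup V_m$, where $V_k$ is a copy of $[n_k]=\{1\ddd n_k\}$.
An element of $V$ is an {\it index}; it names a slice.
A {\it label} $e=(v_1\ddd v_m)$ is identified with its set of indices.
For $S\subseteq V$, let $\Omega[S]=\{e\in\Omega: e\subseteq S\}$.
For $v\in V_k$, let $x_v\in\re^r$ have the entries $x_{v,s}=(u_{k,s})_v$. Then
\[
\mc{A}_e=\sum_{s=1}^r w_{e,s}, \qquad w_{e,s}\coloneqq\prod_{v\in e}x_{v,s},\qquad w_e\coloneqq(w_{e,1}\ddd w_{e,r}).
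\]
For a matrix $\xi\in\re^{S\times r}$ with rows $\xi_v$, we write $\xi_e=\sum_{v\in e}\xi_v$.
The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.
The positive constants $c,C$ depend only on $m,r,\gamma$ and may change from line to line.
All statements assume that $N$ exceeds such a constant.
Terms $o(1)$ tend to zero with $1/N$, uniformly in all other data. We put
\[
\eta_0\,\coloneqq\,1/(2\log^{m+1}N).
\]

\section{Rank one resilient patterns}\label{sc:res}

Let $S\subseteq V$ meet every $V_k$. For a label $e\subseteq S$, let $a_e\in\{0,1\}^S$ be its indicator vector.
Let $Z_S$ be the space of vectors that equal a constant $c_k$ on each $S\cap V_k$, with $c_1+\cdots+c_m=0$.
It has dimension $m-1$ and is orthogonal to every $a_e$.
It represents the rescalings of the factors of a rank one tensor.

\begin{defi}\label{def:span}
Let $F$ be a nonempty set of labels inside $S$, and let $\kappa\ge1$.
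\begin{enumerate}
\item[(i)] $F$ is rank one unique on $S$ if the vectors $a_e$, $e\in F$, have rank $|S|-m+1$ over $\F_2$.
\item[(ii)] $F$ is $\kappa$-spanning on $S$ if
$\sum_{e\in F}(a_e^Ty)^2\ge\kappa^{-2}\|y\|^2$ for all $y\in Z_S^\perp$.
\end{enumerate}
\end{defi}

Condition (i) says that $F$ determines every real rank one tensor on $S$ with nonzero entries
\cite[Proposition~1]{CL}.
Condition (ii) holds for some $\kappa$ exactly when the real rank of the $a_e$ is $|S|-m+1$.
In that case it holds for $\kappa=N^{mN}$.
Indeed, the nonzero eigenvalues of the integer matrix $\sum_{e\in F}a_ea_e^T$ are at most $mN^m$,
and their product is a positive integer.

\begin{defi}\label{def:res}
The pattern $\Omega[S]$ is $(\eta,\kappa)$-spread if there is a random subset $F\subseteq\Omega[S]$
that is always $\kappa$-spanning on $S$ and whose marginals $z_e=\PP(e\in F)$ satisfy
\be\label{load}
\sum_{e\supseteq\{u,v\}}z_e\,\le\,\eta \quad\text{for all distinct } u,v\in S.
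\ee
Now let $S$ keep each index of $V$ independently with probability $1-\gamma$.
The pattern $\Omega$ is rank one $(\eta,\kappa,p)$-resilient if, with probability at least $1-p$,
the pattern $\Omega[S]$ is rank one unique on $S$ and $(\eta,\kappa)$-spread.
\end{defi}

We call $\eta$ the {\it load}, and we usually drop the words ``rank one''.
Every superset of a resilient pattern is resilient with the same parameters.

A nonempty $\Omega[S]$ is {\it identifiable in rank $K$} if almost all real factors $(x_v)_{v\in S}$, with $x_v\in\re^K$,
are determined by the entries on $\Omega[S]$, up to permuting the $K$ summands and rescaling their factors.
This is the global rigidity of \cite{CMNT,HT}.

\begin{prop}\label{prop:res}
Let $S$ be random as in Definition~\ref{def:res}, and let $\Omega$ have codegree at most $\Delta$.
\begin{enumerate}
\item[(i)] If $\Omega[S]$ is identifiable in rank $K$ with probability at least $1-p$,
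then $\Omega$ is $(\Delta/K,N^{mN},p)$-resilient.

\item[(ii)] Let $F\subseteq\Omega$ be random and independent of $S$, with $\PP(e\in F)\le\eta/(2\Delta)$ for all $e$.
If $F[S]$ is rank one unique and $\kappa$-spanning on $S$ with probability at least $1-p/2$,
then $\Omega$ is $(\eta,\kappa,p)$-resilient.

\item[(iii)] Suppose $\Omega$ is $(\eta,\kappa,p)$-resilient with $p\le1/2$.
Let $\Omega_v\subseteq\Omega$ be a maximal family of labels through $v$ that pairwise share only $v$.
Then $|\Omega_v|\ge1/(m\eta)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Fix $S$ such that $\Omega[S]$ is identifiable in rank $K$, and put $R=|S|-m+1$.
Suppose the rank over $\F_2$ is less than $R$.
Then some $y\in\F_2^S$ is orthogonal to $a_e$ for all $e\in\Omega[S]$, but not for all labels inside $S$.
Negate $x_{v,1}$ on the support of $y$.
This keeps the observed entries and changes a generic tensor, a contradiction.
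So $\Omega[S]$ is rank one unique.

A generic fiber of the observation map has dimension at most $K(m-1)$.
Hence its Jacobian at a generic point has rank at least $KR$.
This Jacobian has $K$ column blocks, one for each summand.
Each block is the matrix with rows $a_e^T$, up to nonzero row and column scalings, so it has rank at most $R$.
A nonsingular submatrix of size $KR$ thus has $R$ columns in each block.
As is usual in rigidity theory, we take its Laplace expansion along the blocks.
A nonzero term gives disjoint sets $F_1\ddd F_K\subseteq\Omega[S]$, each of real rank $R$.
Choosing one of them uniformly gives $z_e\le1/K$.

\noindent(ii) By Markov's inequality, with probability at least $1-p$ over $S$,
the stated event has conditional probability at least $1/2$.
For such $S$, the pattern $\Omega[S]$ is rank one unique.
Conditioning $F[S]$ on the event gives $z_e\le\eta/\Delta$.

\noindent(iii) Since $1-\gamma>p$, there is an $S$ containing $v$ for which $\Omega[S]$ is spread.
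A spanning set covers $v$, because the unit vector at $v$ is not in $Z_S$.
So $\sum_{e\ni v}z_e\ge1$.
By maximality, every label of $\Omega$ through $v$ contains one of the $(m-1)|\Omega_v|$ other indices of $\Omega_v$.
Now \eqref{load} gives $1\le(m-1)|\Omega_v|\eta$.
\end{proof}

\begin{example}\label{ex:random}
Let all $n_k=n$, and let $\Omega$ contain each label independently with probability $n^{1-m}\log^{m+3}N$.
We show that, with probability $1-o(1)$, it is $(\eta_0,1,N^{-10})$-resilient.
A union bound shows that its codegree is at most $3$ with probability $1-o(1)$.
Let $F$ keep each label of $\Omega$ with probability $\eta_0/6$.
Except with probability $\exp(-cn)$, all $|S\cap V_k|\ge n/4$. Fix such an $S$.
Then $F[S]$ contains each label inside $S$ independently with probability $n^{1-m}\log^2N/12$.

Let $y\in\F_2^S$ be at distance $t\ge1$ from the vectors that are constant on each mode.
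At least a fraction $t/(mn)$ of the labels inside $S$ have $a_e^Ty=1$.
So $F[S]$ misses all of them with probability at most $\exp(-ct\log^2N)$,
and there are at most $2^mN^t$ such $y$.
Next, the means of a vector $y\in Z_S^\perp$ on the $m$ modes have a common sign.
So the average of $(a_e^Ty)^2$ over all labels inside $S$ is at least $\|y\|^2/n$.
By these two facts and \eqref{chernoff}, $F[S]$ is rank one unique and $1$-spanning
except with probability $\exp(-c\log^2N)$.
The claim follows from Markov's inequality over $\Omega$ and Proposition~\ref{prop:res}(ii).
\end{example}

\section{Rank one determinable patterns}\label{sc:det}

This section gives a deterministic, combinatorial condition for resilience.
For $2\le k\le m$, a {\it $k$-link} is a pair of labels that agree in their first $k-1$ indices and differ in the $k$th.
Their two $k$th indices are the {\it ends} of the link.

\begin{defi}
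A nonempty set $F$ of labels inside $S$ is determinable on $S$ if it covers $S$
and, for each $k=2\ddd m$, the $k$-links of $F$ form a connected graph on $S\cap V_k$.
\end{defi}

By \cite[Theorem~2.5]{ZDN}, for rank one data without zero entries,
this is the rank one determinability of \cite{ZDN} for a pattern that is full in every mode,
when the modes are eliminated in the order $m\ddd2$.

\begin{theorem}\label{thm:det}
\begin{enumerate}
\item[(i)] If $F$ is determinable on $S$, then it is rank one unique and $N^{m+1}$-spanning on $S$.
\item[(ii)] Let $\Omega$ have codegree at most $\Delta$, and let $K=\lfloor\Delta^4\log^{8m+10}N\rfloor$.
Suppose $\Omega[V\setminus X]$ is determinable on $V\setminus X$ whenever $|X|\le K$.
Then $\Omega$ is $(\eta_0,N^{m+1},N^{-10})$-resilient.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose $|a_e^Ty|\le1$ on $F$.
Let $\delta_k$ be the maximum minus the minimum of $y$ on $S\cap V_k$.
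The values of $y$ at the ends of a $k$-link differ by at most $2+\sum_{l>k}\delta_l$.
Hence $\delta_k\le N(2+\sum_{l>k}\delta_l)$ for $k\ge2$.
This also holds for $k=1$, since $F$ covers $S$. So all $\delta_k\le CN^m$.
Subtract the element of $Z_S$ that makes $y$ vanish at $m-1$ indices of one label of $F$.
All entries are then at most $CN^m$ in modulus, so $y$ is within $N^{m+1}$ of $Z_S$.
Over $\F_2$, the same induction shows that a vector orthogonal to all $a_e$ is constant on each mode.

\noindent(ii) We merge components in rounds,
following the approach of \cite{CGK} to vertex sampling in graphs.
The hypothesis forces $|V_k|>K$ for all $k$. It has two further consequences for $k\ge2$.
\begin{enumerate}
\item[(a)] Each $v\in V_k$ is an end of at least $K/(2m)$ $k$-links that pairwise share only the index $v$.
\item[(b)] If $K_1\le K$ and $V_k$ is split into two parts larger than $K_1$,
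then at least $K_1/(2m)$ $k$-links with disjoint index sets join the two parts.
\end{enumerate}
In each case, take a maximal family and delete its indices, other than $v$ in (a).
If the family were too small, the remaining graph on $V_k$ would be disconnected.
In the same way, each $v\in V_1$ lies in at least $K/(2m)$ labels that pairwise share only $v$.

Let $T=\lceil\log_2N\rceil$. In each round $i=0\ddd T$, independently sample
each index with probability $1/(2T+2)$ and each label of $\Omega$ with probability $\eta_0/(2\Delta(T+1))$.
Let $S_i$ and $F_i$ be the sets of indices and labels sampled up to round $i$.
The labels and indices of a given link are all sampled in a given round with probability at least
$\theta\coloneqq c\Delta^{-2}(\log N)^{-4m-4}$.
Put $K_1=\theta K/(4m)$, so that $\theta K_1\ge c\log^2N$.
Each claim below fails with probability at most $\exp(-c\log^2N)$.

By (a) and Chernoff's bound, every $v\in V_k$ with $k\ge2$ has at least $K_1$ {\it initial links}.
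These are links from (a) whose labels, and whose indices other than $v$, are sampled in round $0$.
Similarly, every $v\in V_1$ lies in a label of $F_0[S_0\cup\{v\}]$.

Fix $k\ge2$. Let $\Gamma_i$ be the graph of $k$-links of $F_i[S_i]$ on $S_i\cap V_k$.
Because of the initial links, each component of $\Gamma_i$ meets $S_0$ and has more than $K_1$ vertices.
Assign each $v\in V_k\setminus S_i$ to the component reached by its first initial link.
This partitions $V_k$ into classes.
If there are at least two classes, apply (b) to each class and its complement.
In round $i+1$, some link leaving each class is sampled entirely.
Its ends are then joined to their components by initial links.
So every component merges with another one, and the number of components at least halves.
Therefore $\Gamma_T$ is connected.

An index lies in $S_T$ with probability at most $1/2$.
So we can generate the random set $S$ by adding indices independently to $S_T$.
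The added indices are attached by labels from round $0$.
Hence $F_T[S]$ is determinable on $S$.
The conclusion follows from item (i) and Proposition~\ref{prop:res}(ii).
\end{proof}

\begin{example}\label{ex:band}
Identify each $V_k$ with $\mathbb{Z}/n\mathbb{Z}$.
Let $K=\lfloor2^{4m}\log^{8m+10}N\rfloor$ and $h=3K+2$, so that $n>2mh$ for large $n$. Consider
\[
\Omega=\big\{(i+c_1a\ddd i+c_ma):\ i\in\mathbb{Z}/n\mathbb{Z},\ a\in[h],\ c_k\in\{2k,2k+1\}\big\}.
\]
Two indices and the tuple $(c_1\ddd c_m)$ determine $a$ and $i$. So the codegree is at most $2^m$.
For $j\in V_k$ and $a\in[h]$, take the indices $j+2(l-k)a$ in the modes $l\ne k$, and $j$ or $j+a$ in mode $k$.
This gives two labels of $\Omega$, which form a $k$-link when $k\ge2$.
For fixed $j$, these $h$ pairs share only $j$.
Deleting $K$ other indices destroys at most $K$ of them, so $j$ stays covered.
Two consecutive surviving indices $j,j'$ of $V_k$ differ by at most $K+1$.
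Both were linked to $j'+1\ddd j'+2K+1$, so they keep a common neighbor.
Hence Theorem~\ref{thm:det}(ii) applies.
This pattern has at most $2^mhn$ labels, and the indices of each label are within distance $2mh$ of each other.
It is far from an expander.
\end{example}

\section{An algorithm for rank $r$ completion}\label{sc:alg}

From now on, the $x_{v,s}$ are independent standard normal variables, and $\Omega$ is fixed.
Let $\alpha_v\in\re^r$ list $|x_{v,1}|\ddd|x_{v,r}|$ in decreasing order. For $t>0$, define
\[
\mc{K}_t=\{\alpha\in\re^r:\ \alpha_1\le1/t,\ \alpha_r\ge t,\ \alpha_s-\alpha_{s+1}\ge t\text{ for }s<r\}.
\]
Fix a rational $\tau\in(0,1)$ with $\PP(\alpha_v\in\mc{K}_\tau)\ge1-\gamma$.
Let $Y_1\ddd Y_r$ be independent, each a product of $m-1$ independent standard normal variables.
Define the integer polynomials
\[
M_j(\alpha)=\E(\alpha_1Y_1+\cdots+\alpha_rY_r)^{2j},\qquad M=(M_1\ddd M_r).
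\]
Then $\E[\mc{A}_e^{2j}\mid x_v]=M_j(\alpha_v)$ for every label $e$ through $v$.

The vectors $\alpha_v$ carry no information on signs or on the order of the summands.
A {\it configuration} is a tuple $\chi=(\sigma,\rho_1\ddd\rho_m)$, where $\sigma\in\{\pm1\}^r$,
the $\rho_k$ are permutations of $[r]$, and $\rho_1$ is the identity. Put
\[
P_\chi(\alpha^1\ddd\alpha^m)=\sum_{t=1}^r\sigma_t\prod_{k=1}^m\alpha^k_{\rho_k(t)}.
\]
Distinct configurations give distinct polynomials.
Define the permutation $\pi_v$ by $|x_{v,s}|=\alpha_{v,\pi_v(s)}$.
For $e=(v_1\ddd v_m)$, we have $\mc{A}_e=P_\chi(\alpha_{v_1}\ddd\alpha_{v_m})$ for the {\it true configuration}
\be\label{true}
\rho_k=\pi_{v_k}\circ\pi_{v_1}^{-1},\qquad \sigma_{\pi_{v_1}(s)}=\operatorname{sign}(w_{e,s}).
\ee
The algorithm uses the following parameters, the first two rounded to powers of two:
\[
\omega=(\log N)^{-29/20},\qquad\zeta=(\log N)^{-7/5},\qquad c_0=2^{-m-6}\tau^{2m}.
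\]
They satisfy $(\log N)^{-3/2}=o(\omega)$, $\omega=o(\zeta)$ and $\zeta^{3/4}\log N=o(1)$.

\begin{alg}\label{alg}
The input is $\Omega$, an accuracy $\vareps=2^{-b}$,
and values $\tA_e$, $e\in\Omega$, that are integer multiples of $\vareps$.
Do the following, and report failure if a step cannot be carried out.
\begin{enumerate}
\item[Step~1] For each $v$, greedily choose a family $\Omega_v$ as in Proposition~\ref{prop:res}(iii).
Split it into $\lceil120\log N\rceil$ groups of equal size, ignoring the remainder.
For $j\in[r]$, let $\widehat M_{v,j}$ be the median of the group means of $\tA_e^{2j}$.
Search for $g_v\in\mc{K}_\tau\cap N^{-1}\mathbb{Z}^r$ with $\|\widehat M_v-M(g_v)\|\le\omega$.
Let $\hS$ be the set of $v$ for which one is found.

\item[Step~2] Let $E$ be the set of $e\in\Omega[\hS]$ for which exactly one configuration satisfies
\be\label{decode}
|\tA_e-P_\chi(g_{v_1}\ddd g_{v_m})|\,\le\,\zeta.
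\ee
By graph search, find permutations $\pi_v$, $v\in\hS$,
that satisfy the first equation of \eqref{true} for these configurations. For $v\in\hS$ and $e\in E$, put
\[
\bar g_{v,s}=g_{v,\pi_v(s)},\qquad\hw_{e,s}=\sigma_{\pi_{v_1}(s)}\prod_{v\in e}\bar g_{v,s}.
\]

\item[Step~3] For $\beta=2^{-1},2^{-2}\ddd2^{-b}$, use the ellipsoid method to search for $d\in[\beta,2]^E$ such that
\be\label{lmi}
\Phi_d(\xi)\coloneqq\sum_{e\in E}d_e\big(\langle\hw_e,\xi_e\rangle^2-c_0\|\xi_e\|^2\big)\ge0
\quad\text{for all }\xi\in\re^{\hS\times r}.
\ee
Move to the next $\beta$ when the volume falls below $\beta^{|E|}$. Keep the first $d$ found.

\item[Step~4] Fix one index of $\hS$ in each of the first $m-1$ modes.
Call $\xi\in\re^{\hS\times r}$ {\it anchored} if its rows vanish at these indices.
Let $\psi(t)=\exp(\bar t)-\bar t$, where $\bar t$ is the point of $[-\zeta,\zeta]$ nearest to $t$.
Put $\xi^{(0)}=0$. For $i=0\ddd b-1$, let $\xi^{(i+1)}$ be the anchored minimizer of
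\be\label{ls}
\sum_{e\in E}d_e\Big(\tA_e-\langle\hw_e,\psi(\xi^{(i)}_e)\rangle-\langle\hw_e,\xi_e\rangle\Big)^2,
\ee
where $\psi$ acts entrywise. Put $\mu_{v,s}=\bar g_{v,s}\exp(\xi^{(b)}_{v,s})$.
Values of $\psi$ and $\exp$ are replaced by multiples of $\vareps$ within distance $\vareps$.

\item[Step~5] For each $e\in\Omega[\hS]$, choose $\sigma_e\in\{\pm1\}^r$
to minimize $|\tA_e-\sum_s\sigma_{e,s}\prod_{v\in e}\mu_{v,s}|$.
For each $s$, use Gaussian elimination over $\F_2$ to find signs $\epsilon_{v,s}$
with $\prod_{v\in e}\epsilon_{v,s}=\sigma_{e,s}$ on $\Omega[\hS]$.
Put $\hat x_{v,s}=\epsilon_{v,s}\mu_{v,s}$.

\item[Step~6] For each $v\notin\hS$, fit $\hat x_v$ by linear least squares
to the entries $\tA_e$ with $e\in\Omega_v$ and $e\setminus\{v\}\subseteq\hS$.
Output the tensor $\widehat{\mc{A}}$ with the factors $\hat x_v$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:main}
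Fix $m\ge3$, $r\ge1$ and $\gamma\in(0,1/2)$. There are constants $C_0,N_0$ with the following property.
Let $N\ge N_0$ and $2\le L\le N$. Let $\Omega$ be any $(\eta,\kappa,p)$-resilient pattern with
\[
\eta\,\le\,\frac1{L\log^{m+1}N},\qquad p\le\frac12,
\]
and put $\Lambda=(N\kappa)^{C_0\log N/\log L}$.
Let the factors in \eqref{cp} have independent standard normal entries.
Then, with probability at least $1-p-N^{-10}$, the following holds for every $\vareps=2^{-b}\le1/\Lambda$
and every input with $|\tA_e-\mc{A}_e|\le\vareps$ on $\Omega$.
Algorithm~\ref{alg} runs in time polynomial in $N$ and $b$,
and it returns a tensor $\widehat{\mc{A}}$ of rank at most $r$ with
\[
|\widehat{\mc{A}}_e-\mc{A}_e|\,\le\,\Lambda\vareps\quad\text{for all}\quad e\in[n_1]\times\cdots\times[n_m].
\]
\end{theorem}

\begin{remark}
The algorithm does not use $\eta$, $\kappa$, $p$ or $L$.
We may always take $\kappa\le N^{mN}$.
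So, from exact entries, accuracy $2^{-t}$ is reached with $b=t+O(N\log^2N)$, in time polynomial in $N$ and $t$.
If $\kappa$ is polynomial in $N$, then $b=t+O(\log^2N)$ suffices.
If also $\eta\le N^{-a}$ for a fixed $a>0$, then $\Lambda$ can be taken polynomial in $N$.
\end{remark}

Taking $L=2$, and using Proposition~\ref{prop:res}(i) and Theorem~\ref{thm:det}(ii), we get the following.

\begin{cor}\label{cor}
In the random model of Theorem~\ref{thm:main}, let $\Omega$ contain a pattern $\Omega'$ of codegree at most $\Delta$.
\begin{enumerate}
\item[(i)] Let $K\ge2\Delta\log^{m+1}N$.
Suppose that, after each slice is deleted independently with probability $\gamma$,
the pattern $\Omega'$ is identifiable in rank $K$ with probability at least $1-p\ge1/2$.
Then the conclusion of Theorem~\ref{thm:main} holds with $\Lambda\le\exp(CN\log^2N)$.
\item[(ii)] Suppose $\Omega'$ stays determinable after the deletion of any set of at most $\Delta^4\log^{8m+10}N$ slices.
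Then the conclusion holds with $p=N^{-10}$ and $\Lambda\le N^{C\log N}$.
\end{enumerate}
\end{cor}

The conclusion of (ii) applies to the band in Example~\ref{ex:band}.
By Example~\ref{ex:random}, it also applies to a typical random pattern with $n\log^{m+3}N$ labels,
and to any superset of it that is chosen independently of the factors.

\section{Perturbation analysis}\label{sc:pert}

This section proves Theorem~\ref{thm:main}.
We first reweight a spread pattern so that no label has large leverage.
Reducing leverage scores by lowering weights is an idea from \cite{CLMMPS}.
Here we also need a lower bound on the reweighted matrix.

\begin{lemma}\label{lm:weights}
Let $\Omega[S]$ be $(\eta,\kappa)$-spread, let $2\le L\le N$, and put
\be\label{lambda}
\lambda=(mN^m\kappa^2)^{-2\log N/\log L}.
\ee
There are weights $D_e\in(0,1]$, $e\in\Omega[S]$, such that the operator $Q=\sum_eD_ea_ea_e^T$ on $Z_S^\perp$ satisfies
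\[
Q\succeq\lambda I,\qquad\ell_e\coloneqq D_ea_e^TQ^{-1}a_e\,\le\,4Lz_e+N^{-m}\quad\text{for all }e.
\]
\end{lemma}

\begin{proof}
Start with all $D_e=1$. While some $e$ violates the bound on $\ell_e$, halve $D_e$.
The operator $Q^{-1}$ only increases. So, at all times,
\be\label{inv}
D_e<1\quad\Longrightarrow\quad\ell_e\ge2Lz_e.
\ee
We claim that \eqref{inv} implies $Q\succeq\lambda I$.
Let $\nu(t)$ be the number of eigenvalues of $Q$ that are less than $t$.
Fix $0<t\le1$, and put $t'=t/(mN^m)$ and $H=\{e:D_e\le t'\}$.
The operator $Q_H=\sum_{e\in H}D_ea_ea_e^T$ satisfies $Q_H\preceq Q$ and $\operatorname{tr}Q_H\le t$.
Computing in an eigenbasis of $Q$, we get
\[
2L\sum_{e\in H}z_e\,\le\,\sum_{e\in H}\ell_e\,=\,\operatorname{tr}(Q^{-1}Q_H)\,\le\,\nu(t)+1.
\]
Some $\kappa$-spanning set $F$ has $|F\cap H|\le\sum_{e\in H}z_e$.
If $y\in Z_S^\perp$ is orthogonal to $a_e$ for all $e\in F\cap H$, then
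\[
y^TQy\,\ge\,t'\sum_{e\in F}(a_e^Ty)^2\,\ge\,t'\kappa^{-2}\|y\|^2.
\]
Hence $\nu(t'/\kappa^2)\le|F\cap H|\le(\nu(t)+1)/(2L)$.
Since $\nu$ takes integer values, this gives
\[
\nu\big(t/(mN^m\kappa^2)\big)\,\le\,\nu(t)/L.
\]
Start from $\nu(1)\le N$ and apply this $\lfloor\log N/\log L\rfloor+1$ times.
We get $\nu(\lambda)=0$, which proves the claim.
A weight is therefore halved only if $N^{-m}<\ell_e\le mD_e/\lambda$. So the process stops.
\end{proof}

\begin{lemma}\label{lm:poly}
\begin{enumerate}
\item[(i)] For each $R>0$ there is $C_R$ such that $\|\alpha-g\|\le C_R\|M(\alpha)-M(g)\|$
whenever $g\in\mc{K}_\tau$ and $R\ge\alpha_1\ge\cdots\ge\alpha_r\ge0$.
\item[(ii)] Let $\chi\ne\chi'$, and fix one argument of $P_\chi-P_{\chi'}$ at a point of $\mc{K}_{\tau/2}$.
The set of remaining arguments in $[0,2/\tau]^{r(m-1)}$ with $|P_\chi-P_{\chi'}|\le t$ has volume at most $Ct^{3/4}$.
\end{enumerate}
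\end{lemma}

\begin{proof}
(i) The moment $\E Y_1^{i}$ counts the $(m-1)$-tuples of perfect matchings of $[i]$.
Group these tuples by the connected components of their union, and compare with the moment--cumulant formula.
This shows that the cumulant $k_{2j}$ of $Y_1$ counts the tuples on $[2j]$ with connected union.
Since $m-1\ge2$, we have $k_{2j}>0$.
The $2j$th cumulant of $\sum_s\alpha_sY_s$ is $k_{2j}\sum_s\alpha_s^{2j}$, and its odd cumulants vanish.
So $M$ is the map $\alpha\mapsto(\sum_s\alpha_s^{2j})_{j\in[r]}$ followed by a polynomial automorphism of $\re^r$.
By Newton's identities, $M$ is injective on decreasing nonnegative vectors.
By the Vandermonde determinant, its Jacobian is nonsingular on $\mc{K}_\tau$.
Suppose $\|M(\alpha)-M(g)\|/\|\alpha-g\|\to0$ along some sequence of pairs.
By compactness and injectivity, along a subsequence both points converge to the same point of $\mc{K}_\tau$.
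This contradicts the inverse function theorem.

\noindent(ii) Let $\alpha$ be the fixed argument.
Then $f=P_\chi-P_{\chi'}$ is a multilinear form in the other arguments.
Each of its coefficients is $0$, $\pm\alpha_s$, or $\pm\alpha_s\pm\alpha_{s'}$.
At least one of these expressions is not identically zero, and then it has modulus at least $\tau/2$.
Fix the monomial with this coefficient. We have
\[
\int_0^{2/\tau}|ay+a'|^{-3/4}\,dy\,\le\,C|a|^{-3/4}\qquad\text{for all real }a\ne0\text{ and }a'.
\]
Apply this to the $m-1$ variables of the monomial in turn.
It gives $\int|f|^{-3/4}\le C$ over the cube, and Markov's inequality completes the proof.
\end{proof}

We now let the factors generate the random set in Definition~\ref{def:res}.
Choose a measurable $\mc{K}\subseteq\mc{K}_\tau$ with $\PP(\alpha_v\in\mc{K})=1-\gamma$, and put
\[
S=\{v\in V:\alpha_v\in\mc{K}\}.
\]
Let $\operatorname{gap}(e)$ be the minimum of $|P_\chi-P_{\chi'}|$ at $(\alpha_{v_1}\ddd\alpha_{v_m})$, over all $\chi\ne\chi'$.
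Call $e$ {\it separated} if $\operatorname{gap}(e)\ge3\zeta$.
Let $G$ be the set of separated labels of $\Omega[S]$.
Let $G_v$ consist of the $e\in\Omega_v$ with $e\setminus\{v\}\subseteq S$;
when $\alpha_v\in\mc{K}_{\tau/2}$, we also require $e$ to be separated.
The sets $S$, $G$ and $G_v$ do not depend on the signs of the factors.
For $e\in\Omega_v$, define $y^v_e\in\re^r$ by $y^v_{e,s}=\prod_{u\in e\setminus\{v\}}x_{u,s}$.

\begin{prop}\label{prop:events}
Under the assumptions of Theorem~\ref{thm:main}, the following all hold with probability at least $1-p-N^{-10}$.
\begin{enumerate}
\item[(a)] The pattern $\Omega[S]$ is rank one unique on $S$, and all $|x_{v,s}|\le N$.
\item[(b)] The medians in Step~1, if computed from the exact entries,
differ from $M_j(\alpha_v)$ by at most $C\|x_v\|^{2j}(\log N)^{-3/2}$.
\item[(c)] If $\alpha_v\in\mc{K}_{\tau/2}$ for all $v\in e$, then $\operatorname{gap}(e)\ge N^{-2m-20}$.
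\item[(d)] For every $v\in V$, we have $|\Omega_v|^{-1}\sum_{e\in G_v}y^v_e(y^v_e)^T\succeq2^{-m}\tau^{2m-2}I$.
\item[(e)] There are weights $D_e\in(0,1]$ such that every $\xi\in\re^{S\times r}$ with columns in $Z_S^\perp$ satisfies
\[
\sum_{e\in G}D_e\langle w_e,\xi_e\rangle^2\ge\frac{\tau^{2m}}2\sum_{e\in G}D_e\|\xi_e\|^2,
\qquad\sum_{e\in G}D_e\|\xi_e\|^2\ge\frac\lambda2\|\xi\|_F^2.
\]
\end{enumerate}
\end{prop}

\begin{proof}
With probability at least $1-p$, the pattern $\Omega[S]$ is rank one unique and spread.
We show that the remaining requirements fail with total probability $O(N^{-12})$.
For (a), this is the Gaussian tail bound.

(b) Given $x_v$, the entries $\mc{A}_e$, $e\in\Omega_v$, are independent and identically distributed.
The variance of $\mc{A}_e^{2j}$ is at most $C\|x_v\|^{4j}$.
Proposition~\ref{prop:res}(iii) gives $|\Omega_v|\ge c\log^4N$, so each group has at least $c\log^3N$ labels.
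By Chebyshev's inequality, a group mean violates the bound with probability at most $1/4$.
By Hoeffding's inequality, the median does so with probability at most $N^{-15}$.

(c) The vectors $\alpha_v$ are independent and have a bounded density.
Apply Lemma~\ref{lm:poly}(ii) and sum over at most $N^m$ labels.

The same lemma shows that, for $v\in e$ and $\alpha_v\in\mc{K}_{\tau/2}$,
\be\label{sep}
\PP\big(e\text{ is not separated}\mid x_v,\ e\setminus\{v\}\subseteq S\big)\,\le\,C\zeta^{3/4}\,=\,o(1/\log N).
\ee

(d) Given $x_v$, the matrices $\mathbf{1}[e\in G_v]\,y^v_e(y^v_e)^T$, $e\in\Omega_v$, are independent and bounded.
Their common mean is diagonal, by symmetry of the signs.
By \eqref{sep}, its diagonal entries are at least $(1-o(1))2^{1-m}\tau^{2m-2}$.
Apply Hoeffding's inequality to each entry.

(e) Condition on an $S$ for which $\Omega[S]$ is spread, and take $D,Q$ from Lemma~\ref{lm:weights}.
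They depend only on $S$, and the $x_v$ remain independent.
Put $q_e=D_e^{1/2}Q^{-1/2}a_e$ and $B_e=q_eq_e^T$. Then $\sum_eB_e=I$ and, for $u\ne v$,
\[
\Big\|\sum_{e\supseteq\{u,v\}}B_e\Big\|\,\le\sum_{e\supseteq\{u,v\}}\ell_e\,\le\,4L\eta+N^{-2}\,=\,o(\log^{-m}N).
\]
By \eqref{sep} and Theorem~\ref{thm:chaos}(ii),
\be\label{bad}
\Big\|\sum_{e\in\Omega[S]\setminus G}B_e\Big\|=o(1).
\ee
Next, condition also on all $|x_{v,s}|$. This fixes $G$.
For $s\ne t$, the signs of $x_{v,s}x_{v,t}$, $v\in S$, are independent and uniform.
Since $|w_{e,s}|\le\tau^{-m}$ on $\Omega[S]$, Theorem~\ref{thm:chaos}(i) gives
\be\label{cross}
\Big\|\sum_{e\in G}w_{e,s}w_{e,t}B_e\Big\|=o(1).
\ee
Let $f_s$ be $Q^{1/2}$ times the $s$th column of $\xi$.
Then $D_e\xi_{e,s}\xi_{e,t}=f_s^TB_ef_t$. By \eqref{bad},
\[
\sum_{e\in G}D_e\|\xi_e\|^2=(1-o(1))\sum_s\|f_s\|^2\ge\frac\lambda2\|\xi\|_F^2.
\]
Finally, expand $\sum_{e\in G}D_e\langle w_e,\xi_e\rangle^2$ as a sum over $s$ and $t$.
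The terms with $s=t$ contribute at least $\tau^{2m}\sum_{e\in G}D_e\|\xi_e\|^2$.
By \eqref{cross}, the others contribute at most $o(1)\sum_s\|f_s\|^2$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a)--(e). The rest of the proof is deterministic, so it covers all admissible inputs at once.
By \eqref{lambda}, taking $C_0$ large makes $\vareps/\lambda$ smaller than any fixed negative power of $N$ needed below.

\smallskip\noindent{\it Step 1.}
By (a), the noise moves each median by at most $1/N$.
The polytope $\mc{K}_\tau$ has nonempty interior, so each of its points is within $C/N$ of a grid point in it.
By (b), it follows that $S\subseteq\hS$.
Now let $v\in\hS$. Then $\widehat M_{v,1}\le C$.
Since $M_1(\alpha_v)=\|x_v\|^2$, item (b) gives $\|x_v\|\le C$, and then $\|M(\alpha_v)-M(g_v)\|\le2\omega$.
By Lemma~\ref{lm:poly}(i),
\be\label{rough}
\|\alpha_v-g_v\|\le C\omega=o(\zeta)\quad\text{and}\quad\alpha_v\in\mc{K}_{\tau/2}\qquad\text{for all }v\in\hS.
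\ee

\smallskip\noindent{\it Step 2.}
Replacing the $\alpha_v$ by the $g_v$ changes each $P_\chi$ by $o(\zeta)$.
So the true configuration always satisfies \eqref{decode}, and on a separated label no other configuration does.
Hence every configuration found is true, and $E$ contains $G$ and all $G_v$ with $v\in\hS$.

By (e), $G$ is spanning on $S$, so it covers $S$. It is also connected.
Otherwise, the vector that is $1$ on the first mode of one component, $-1$ on its second mode, and $0$ elsewhere
would be orthogonal to all $a_e$, $e\in G$, without lying in $Z_S$.
By (d), each $G_v$ is nonempty. So $E$ connects $\hS$.
The permutations found are therefore the true ones, up to one renumbering of the $r$ summands.
We adopt this numbering. Then $\bar g_{v,s}=|x_{v,s}|+O(\omega)$, and $\|\hw_e-w_e\|=O(\omega)$ on $E$.

\smallskip\noindent{\it Step 3.}
Adding elements of $Z_{\hS}$ to the columns of $\xi$ changes no $\xi_e$.
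So it suffices to check \eqref{lmi} for {\it normalized} $\xi$, whose restriction $\xi_S$ has columns in $Z_S^\perp$.
Let $d^0$ equal $D$ on $G$ and zero elsewhere. By (e),
\[
\Phi_{d^0}(\xi)\,\ge\,\Big(\frac{\tau^{2m}}2-c_0-o(1)\Big)\frac\lambda2\|\xi_S\|_F^2\,\ge\,c_0\lambda\|\xi_S\|_F^2.
\]
The sets $G_v$ with $v\in\hS\setminus S$ are disjoint from each other and from $G$.
Let $d^1$ equal $1/|\Omega_v|$ on each of them and zero elsewhere.
For such $v$, item (d) and the bound $|x_{v,s}|\ge\tau/2$ give
\[
\sum_{e\in G_v}d^1_e\hw_e\hw_e^T\,\succeq\,\big(2^{-m-2}\tau^{2m}-o(1)\big)I\,\succeq\,8c_0I.
\]
For $e\in G_v$, we have $\|\xi_e-\xi_v\|^2\le m\|\xi_S\|_F^2$.
The inequalities $(y+y')^2\ge y^2/2-y'^2$ and $(y+y')^2\le2y^2+2y'^2$ now yield
\[
\Phi_{d^1}(\xi)\,\ge\,2c_0\sum_{v\in\hS\setminus S}\|\xi_v\|^2-CN\|\xi_S\|_F^2.
\]
So $d^*=d^0+\lambda N^{-2}d^1$ lies in $[0,1]^E$, and for normalized $\xi$,
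\be\label{slack}
\Phi_{d^*}(\xi)\,\ge\,c_0\lambda N^{-2}\|\xi\|_F^2.
\ee
Adding a vector of $[\beta,2\beta]^E$ to $d^*$ lowers the left side by at most $2\beta c_0mN^m\|\xi\|_F^2$.
Hence the feasible set of Step~3 contains a cube of side $\beta$ whenever $\beta\le\lambda N^{-m-3}$.

This set is convex and has an exact separation oracle.
Indeed, for rational $d$, symmetric Gaussian elimination either verifies \eqref{lmi}
or finds a rational $\xi$ violating it, and $\Phi_d(\xi)$ is linear in $d$.
In time polynomial in $N$ and $\log(1/\beta)$, the ellipsoid method \cite[Chapter~3]{GLS}
either finds a feasible point or encloses the set in volume less than $\beta^{|E|}$.
So Step~3 succeeds with some
\be\label{beta}
\beta\,\ge\,\lambda N^{-m-3}/2.
\ee

If $\xi$ is anchored and $\xi'$ is its normalization, then $\xi-\xi'$ is determined by the anchor rows of $\xi'$.
So $\|\xi\|_F\le C\sqrt N\|\xi'\|_F$.
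Since $\Phi_{d^*}(\xi')\le C\sum_{e\in E}\|\xi_e\|^2$, inequality \eqref{slack} also gives
\be\label{anch}
\|\xi\|_F^2\,\le\,N^4\lambda^{-1}\sum_{e\in E}\|\xi_e\|^2\qquad\text{for anchored }\xi.
\ee

\smallskip\noindent{\it Step 4.}
Let $\xi^*$ be the anchored matrix obtained from $\big(\log(|x_{v,s}|/\bar g_{v,s})\big)_{v,s}$
by adding elements of $Z_{\hS}$ to its columns.
Its entries are $O(\omega)$, so $|\xi^*_{e,s}|\le\zeta$.
Since $w_{e,s}=\hw_{e,s}\exp(\xi^*_{e,s})$, we have
\[
\mc{A}_e=\langle\hw_e,\psi(\xi^*_e)\rangle+\langle\hw_e,\xi^*_e\rangle\qquad\text{for }e\in E.
\]
The function $\psi$ is $2\zeta$-Lipschitz on $\re$.
So the residual in \eqref{ls} at $\xi=\xi^*$ has modulus at most $C\zeta\|\xi^{(i)}_e-\xi^*_e\|+C\vareps$ on the label $e$.
By \eqref{lmi} and \eqref{anch}, the anchored minimizer is unique.
The vector with entries $\langle\hw_e,\xi^{(i+1)}_e-\xi^*_e\rangle$ is an orthogonal projection of this residual,
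for the inner product with weights $d$.
Write $\|\xi\|_d^2=\sum_{e\in E}d_e\|\xi_e\|^2$. Then \eqref{lmi} gives
\[
\sqrt{c_0}\,\|\xi^{(i+1)}-\xi^*\|_d\,\le\,C\zeta\,\|\xi^{(i)}-\xi^*\|_d+CN^{m/2}\vareps.
\]
The contraction factor $C\zeta/\sqrt{c_0}$ is less than $1/2$, and it does not depend on the pattern.
Since $\|\xi^*\|_d\le N^{m/2}$, we get $\|\xi^{(b)}-\xi^*\|_d\le CN^{m/2}\vareps$.
By \eqref{beta} and \eqref{anch}, $\|\xi^{(b)}-\xi^*\|_F\le N^{m+4}\vareps/\lambda$. Hence
\[
\big|\mu_{v,s}-c_{k,s}|x_{v,s}|\big|\,\le\,\vareps_1\coloneqq N^{m+5}\vareps/\lambda\qquad\text{for }v\in\hS\cap V_k,
\]
with scalars $c_{k,s}=1+o(1)$ such that $\prod_kc_{k,s}=1$.
We take $C_0$ so large that $\vareps_1\le N^{-2m-21}$.

\smallskip\noindent{\it Step 5.}
The $2^r$ sums compared on a label are within $C\vareps_1$ of the values of $P_\chi$ for $2^r$ distinct configurations.
One of them is the true one.
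By (c) and \eqref{rough}, we get $\sigma_{e,s}=\operatorname{sign}(w_{e,s})$ on all of $\Omega[\hS]$.
This pattern is rank one unique on $\hS$, by (a) and because each $G_v$ is nonempty.
So, for each $s$, the signs found are the true ones, up to negating an even number of whole modes.
Absorb these negations into the $c_{k,s}$, and put $x'_{v,s}=c_{k,s}x_{v,s}$ for all $v\in V_k$.
The $x'_v$ are factors of $\mc{A}$, and $|\hat x_{v,s}-x'_{v,s}|\le\vareps_1$ on $\hS$.

\smallskip\noindent{\it Step 6.}
Let $v\notin\hS$. Its least squares problem has at most $N$ equations, which include those from $G_v$.
By (d), the coefficient matrix formed from the $x'_u$ has least singular value at least $c$.
The matrix formed from the $\hat x_u$ differs from it by at most $C\vareps_1$ in each entry,
so it has least singular value at least $c/2$.
By (a), the residual at $x'_v$ is at most $CN\vareps_1$ in each equation.
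Hence $\|\hat x_v-x'_v\|\le N^2\vareps_1$.

All $|x'_{v,s}|\le2N$. So every entry of $\widehat{\mc{A}}-\mc{A}$ has modulus at most $CN^{m+1}\vareps_1\le\Lambda\vareps$.
It remains to bound the running time.
The grid in Step~1 has $O(N^r)$ points, and Step~3 was treated above.
Because of the rounding, each linear system in Steps~4--6 has rational data of size polynomial in $N$ and $b$.
So the whole algorithm runs in polynomial time.
\end{proof}

\section{Conclusions}

We have shown that tensors of fixed order $m\ge3$ and fixed rank, with Gaussian factors,
can be completed in polynomial time on every rank one resilient pattern of inverse polylogarithmic load.
For bounded codegree, resilience follows from robust identifiability in a polylogarithmic rank,
and also from redundant rank one determinability.

The result has limits.
The condition $m\ge3$ is used in Lemma~\ref{lm:poly}(i) and in Theorem~\ref{thm:chaos}(i).
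The load condition excludes patterns that rely on a few heavily used pairs of indices, such as a few full fibers.
The deletion of slices lets us set aside indices whose factors have tiny, huge, or nearly equal magnitudes,
and we do not know whether it can be dropped.
The constants grow quickly with $r$ and $m$, and we make no claim about practical performance.

\appendix

\section{Two bounds for random matrices}\label{sc:app}

We use the following inequalities from \cite[Theorems~1.1 and~1.5]{Tropp}.
Let $A_i$ be fixed $d_1\times d_2$ matrices, and let $\epsilon_i$ be independent uniform signs.
If $\sigma^2=\max\{\|\sum A_iA_i^T\|,\|\sum A_i^TA_i\|\}$, then
\be\label{rade}
\PP\Big(\Big\|\sum\epsilon_iA_i\Big\|>t\sigma\Big)\le(d_1+d_2)\exp(-t^2/2).
\ee
Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$.
For $t\ge6\|\E X\|$ and $\mu=\lambda_{\min}(\E X)$,
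\be\label{chernoff}
\PP(\|X\|\ge t)\le d\,2^{-t/R},\qquad\PP(\lambda_{\min}(X)\le\mu/2)\le d\exp(-\mu/(8R)).
\ee
Item (i) below is an instance of the iterated noncommutative Khintchine inequality \cite{HP,BLNV}.
Item (ii) is a matrix version of the induction of Kim and Vu \cite{KV}.

\begin{theorem}\label{thm:chaos}
Let $m\ge3$. For each label $e$, let $B_e=q_eq_e^T$, where $q_e$ is a fixed vector in a common space of dimension at most $N$.
Suppose $\sum_eB_e=I$ and $\|\sum_{e\supseteq\{u,v\}}B_e\|\le\eta'$ for all $u\ne v$.
Each of the following holds with probability at least $1-N^{-12}$.
\begin{enumerate}
\item[(i)] If $|c_e|\le1$ and the $\epsilon_v$ are independent uniform signs, then
\[
\Big\|\sum_ec_e\Big(\prod_{v\in e}\epsilon_v\Big)B_e\Big\|\,\le\,C\sqrt{\eta'\log^mN}.
\]
\item[(ii)] Let the $x_v$ be independent, and let $\phi_e\in[0,1]$ be a function of $(x_v)_{v\in e}$.
If $\delta>0$ and $\E[\phi_e\mid x_v]\le\delta$ almost surely for all $e$ and $v\in e$, then
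\[
\Big\|\sum_e\phi_eB_e\Big\|\,\le\,C(\delta\log N+\eta'\log^mN).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $e=(v_1\ddd v_m)$ and $U\subseteq[m]$, let $e_U=(v_k)_{k\in U}$,
and let $\mathbf{1}_{e_U}$ be the standard basis vector indexed by this tuple.
For $0\le k\le m$ and $U\subseteq[k]$, define
\[
W_{k,U}=\sum_ec_e\Big(\prod_{l>k}\epsilon_{v_l}\Big)
\big(q_e\otimes\mathbf{1}_{e_U}\big)\big(q_e\otimes\mathbf{1}_{e_{[k]\setminus U}}\big)^T.
\]
We need to bound $W_{0,\emptyset}$.
Let $k<m$, and condition on the signs in the modes after $k+1$.
Then $W_{k,U}=\sum_{v\in V_{k+1}}\epsilon_vA_v$ with fixed matrices $A_v$.
Stacking the $A_v$ vertically gives $W_{k+1,U\cup\{k+1\}}$, and stacking them horizontally gives $W_{k+1,U}$.
All dimensions are at most $N^{m+1}$. By \eqref{rade}, except with probability $N^{-13}$,
\[
\|W_{k,U}\|\le C\sqrt{\log N}\,\max\big\{\|W_{k+1,U\cup\{k+1\}}\|,\|W_{k+1,U}\|\big\}.
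\]
It remains to show $\|W_{m,U}\|\le\sqrt{\eta'}$. Let $U'=[m]\setminus U$.
For unit block vectors $y=(y_J)$ and $y'=(y'_{J'})$, the Cauchy--Schwarz inequality gives
\[
|y^TW_{m,U}\,y'|^2\le\Big(\sum_J\sum_{e:\,e_U=J}y_J^TB_ey_J\Big)
\Big(\sum_{J'}\sum_{e:\,e_{U'}=J'}(y'_{J'})^TB_ey'_{J'}\Big).
\]
Both factors are at most $1$.
Since $m\ge3$, one of $U,U'$ has at least two elements, and its factor is at most $\eta'$.

\noindent(ii) Let $0\le k\le m$, and let $J\subseteq V_1\cup\cdots\cup V_k$ have at most one index in each mode.
Write $x_{>k}$ for the variables in the modes after $k$, and define
\[
X_{k,J}=\sum_{e\supseteq J}\E\big[\phi_e\mid(x_v)_{v\in J},\,x_{>k}\big]B_e.
\]
We need to bound $X_{0,\emptyset}$.
Put $R_{m,0}=R_{m,1}=\delta$ and $R_{m,j}=\eta'$ for $j\ge2$.
The assumptions give $\|X_{m,J}\|\le R_{m,|J|}$. For $k<m$, put
\[
R_{k,j}=6R_{k+1,j}+(m+14)R_{k+1,j+1}\log_2N.
\]
We have $X_{k,J}=\sum_{v\in V_{k+1}}X_{k+1,J\cup\{v\}}$.
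Given $(x_v)_{v\in J}$ and $x_{>k+1}$, the summands are independent and positive semidefinite,
and their means add up to $X_{k+1,J}$.
Replace a summand by zero when its norm exceeds $R_{k+1,|J|+1}$. This can only decrease its mean.
By \eqref{chernoff}, the probability that all the bounds at level $k+1$ hold
while $\|X_{k,J}\|>R_{k,|J|}$ is at most $N^{-m-13}$.
There are at most $N^{m+1}$ pairs $(k,J)$. So, with probability at least $1-N^{-12}$,
\[
\|X_{0,\emptyset}\|\le R_{0,0}\le C\sum_{j=0}^mR_{m,j}\log^jN\le C(\delta\log N+\eta'\log^mN).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW}
{\sc M.~Ashraphijuo and X.~Wang},
{\em Fundamental conditions for low-CP-rank tensor completion},
arXiv:1703.10740, 2017.

\bibitem{BLNV}
{\sc A.~S. Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac, and R.~van Handel},
{\em Matrix chaos inequalities and chaos of combinatorial type},
arXiv:2412.18468, 2024.

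\bibitem{BM}
{\sc B.~Barak and A.~Moitra},
{\em Noisy tensor completion via the sum-of-squares hierarchy},
Math. Program., 193 (2022), pp.~513--548.

\bibitem{CGK}
{\sc K.~Censor-Hillel, M.~Ghaffari, and F.~Kuhn},
{\em A new perspective on vertex connectivity},
Proceedings of SODA, 2014.

\bibitem{CL}
{\sc D.~Cifuentes and Z.~Li},
{\em Solving exact and noisy rank-one tensor completion with semidefinite programming},
arXiv:2511.06062, 2025.

\bibitem{CLMMPS}
{\sc M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford},
{\em Uniform sampling for matrix approximation},
Proceedings of ITCS, 2015.

\bibitem{CMNT}
{\sc J.~Cruickshank, F.~Mohammadi, A.~Nixon, and S.~Tanigawa},
{\em Identifiability of points and rigidity of hypergraphs under algebraic constraints},
arXiv:2305.18990, 2023.

\bibitem{GL}
{\sc A.~Gomez-Leos and O.~L\'opez},
{\em Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan},
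arXiv:2408.05431, 2024.

\bibitem{GLS}
{\sc M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver},
{\em Geometric algorithms and combinatorial optimization},
Springer, 1988.

\bibitem{HP}
{\sc U.~Haagerup and G.~Pisier},
{\em Bounded linear operators between $C^*$-algebras},
Duke Math. J., 71 (1993), pp.~889--925.

\bibitem{HT}
{\sc H.~Hamaguchi and S.~Tanigawa},
{\em Sample complexity of low-rank tensor recovery from uniformly random entries},
arXiv:2408.03504, 2024.

\bibitem{HZ}
{\sc K.~D. Harris and Y.~Zhu},
{\em Deterministic tensor completion with hypergraph expanders},
SIAM J. Math. Data Sci., 3 (2021), pp.~1117--1140.

\bibitem{HIKW}
{\sc C.~Haselby, M.~Iwen, S.~Karnik, and R.~Wang},
{\em Tensor Deli: Tensor completion for low CP-rank tensors via random sampling},
arXiv:2403.09932, 2024.

\bibitem{KKKR}
{\sc T.~Kahle, K.~Kubjas, M.~Kummer, and Z.~Rosen},
{\em The geometry of rank-one tensor completion},
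SIAM J. Appl. Algebra Geom., 1 (2017), pp.~200--221.

\bibitem{KV}
{\sc J.~H. Kim and V.~H. Vu},
{\em Concentration of multivariate polynomials and its applications},
Combinatorica, 20 (2000), pp.~417--434.

\bibitem{LM}
{\sc A.~Liu and A.~Moitra},
{\em Tensor completion made practical},
Advances in Neural Information Processing Systems, 33, 2020.

\bibitem{LMSZ}
{\sc H.~Luo, A.~Ma, L.~Stephan, and Y.~Zhu},
{\em Wedge sampling: Efficient tensor completion with nearly-linear sample complexity},
arXiv:2602.05869, 2026.

\bibitem{PS}
{\sc A.~Potechin and D.~Steurer},
{\em Exact tensor completion with sum-of-squares},
Proceedings of COLT, 2017.

\bibitem{SSZ}
{\sc M.~Singh, A.~Shapiro, and R.~Zhang},
{\em Rank one tensor completion problem},
arXiv:2009.10533, 2020.

\bibitem{SZ}
{\sc L.~Stephan and Y.~Zhu},
{\em A non-backtracking method for long matrix and tensor completion},
arXiv:2304.02077, 2023.

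\bibitem{Tropp}
{\sc J.~A. Tropp},
{\em User-friendly tail bounds for sums of random matrices},
Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{Cross}
{\sc A.~Zhang},
{\em Cross: Efficient low-rank tensor completion},
Ann. Statist., 47 (2019), pp.~936--964.

\bibitem{ZDN}
{\sc L.~Zhang, I.~Dumitriu, and J.~Nie},
{\em Rank one completion for higher order tensors},
arXiv:2604.23104, 2026.

\end{thebibliography}

\end{document}
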